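# Deterministic Multi-Agent Optimization with Many Coupled Inequality Constraints Costs as Much as Pooling the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits $N$ agents must exchange to solve a convex program with a common decision variable in $\mathbb R^n$ and $m$ coupled inequality constraints, each a sum of private functions. For linear programs with $m\ge 200n^2$ and inverse-polynomial accuracy $\epsilon$, the deterministic communication complexity is shown to be $\Theta(Nmn\log(1/\epsilon))$. Thus no deterministic algorithm improves by more than a constant factor on having every agent transmit all of its data. The lower bound holds even if every message is heard by all agents, a Slater vector is known, and only the optimal value is wanted. Determinism is essential: with shared randomness, the cost drops by a factor of $n$, up to logarithms.

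## I. Introduction

Coupled inequality constraints describe budgets to which every agent contributes. Li, Feng and Xie [1] study them when the agents must also agree on one decision variable. In their distributed proximal primal-dual (DPPD) algorithm, each agent transmits $n$ primal and $m$ dual coordinates per iteration, and a running average of Lagrangian values approaches the optimal value at rate $O(1/\sqrt k)$. When the functions are affine and $m$ is large, an agent has sent as many numbers as it owns after about $n$ iterations. Is this a feature of DPPD, or must every deterministic algorithm pay the price of pooling the data?

The bit complexity of convex optimization goes back to Tsitsiklis and Luo [2]. When each constraint belongs to a single agent, pooling is very wasteful, since the protocols in [3]–[5] depend at most polylogarithmically on $m$. For coupled affine constraints, the optimality results in [6] concern a class of first-order methods and do not count bits.

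The closest model is that of Li, Lin and Woodruff [7], who study $\ell_p$ regression, $p\le2$, with a matrix that is the sum of the agents' matrices. Their lower bounds per agent are quadratic in the dimension or at most linear in the number of rows. Set disjointness [8] likewise gives $\Omega(Nm)$ bits over point-to-point links. None of these bounds contains the product $mn$.

Product bounds are known for exact problems, such as testing whether two matrices have an equal column [9] or whether an integer matrix is singular [10]. They do not transfer to optimization at inverse-polynomial accuracy, because a nonsingular system can have an exponentially small residual, and an approximate solver may then answer either way.

The contributions are the following.

1. The main result is a lower bound of $\Omega(Nmn\log(1/\epsilon))$ bits for all deterministic algorithms when $m\ge200n^2$. It is tight up to an absolute constant. To our knowledge, it exceeds the previous lower bounds at this accuracy by a factor of $n$, up to logarithms.
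2. As a complement, a randomized algorithm shows that the restriction to deterministic algorithms cannot be removed.

Section II describes the model and Section III states the results. Section IV gives the hard instances, and Section V concludes. The longer proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$, $e_t$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\Delta_d$ for the probability simplex in $\mathbb R^d$. The symbol $\mathrm{col}(\cdot)$ stacks its arguments vertically. Vector inequalities and $\lfloor\cdot\rfloor$ act componentwise.

## II. Preliminaries and Problem Statement

### A. Communication Protocols

In a *deterministic protocol*, the bits sent so far determine which agent speaks next. That agent's bit is a function of those bits and its own data. The cost is the worst-case total number of bits, and local computation is free.

For the lower bound, every bit is heard by all agents and counted once. This model includes all deterministic algorithms that exchange self-delimiting messages over a given sequence of time-varying digraphs.

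For upper bounds, we use any fixed strongly connected digraph and count every transmission on every link. A *network sum* adds one number from each agent along an in-tree and returns the total along an out-tree. It takes $2(N-1)$ messages.

### B. Problem Statement

Consider
$$
f^*=\min_{x\in X_0}\ f(x):=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g(x):=\sum_{i=1}^Ng_i(x)\le0. \tag{1}
$$
The compact convex set $X_0\subset\mathbb R^n$ is public. Only agent $i$ knows $f_i:\mathbb R^n\to\mathbb R$ and $g_i:\mathbb R^n\to\mathbb R^m$.

An *$\epsilon$-solution* is a point $x\in X_0$ with $f(x)\le f^*+\epsilon$ and $g(x)\le\epsilon\mathbf 1$. An *$\epsilon$-value* is a number within $\epsilon$ of $f^*$. One designated agent must produce the output.

**Assumption 1 (Normalized Linear Data).** $X_0\subseteq[-1,1]^n$, all local functions are affine with coefficients in $[-1,1]$, and the agents know a point $\check x$ in the relative interior of $X_0$ with $g(\check x)\le-\frac14\mathbf 1$.

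The randomized algorithm needs only the following.

**Assumption 2 (Bounded Convex Data).** Problem (1) is feasible, and all $f_i$ and all components $g_{il}$ are convex. On $X_0$, a known $E\ge1$ bounds $\|x\|$, the absolute values of these functions, and the norms of their subgradients.

## III. Main Results

### A. Deterministic Communication Complexity

Fix integers
$$
R\ge1,\qquad d\ge6,\qquad p\ge100d^2,\qquad q\ge8dR, \tag{2}
$$
and let $\eta=q^{-9}$. There are $R$ pairs of agents. The two agents of pair $j$ hold matrices $A_j$ and $B_j$ in $[q]^{p\times d}$, respectively. For $A=(A_j)_j$ and $B=(B_j)_j$, define
$$
V(A,B)=\sum_{j=1}^R(A_j-B_j),\qquad \nu(V)=\min_{u\in\Delta_d}\|Vu\|_\infty .
$$

**Lemma 1.** Suppose the transcript of a deterministic protocol determines an answer, which is "accept" whenever $V(A,B)$ has a zero column and "reject" whenever $\nu(V(A,B))>\eta$. Then the protocol costs more than $\frac1{66}Rpd\log_2q$ bits.

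*Proof.* See Appendix A. ∎

**Theorem 1.** Let $N\ge2$, $n\ge7$, $m\ge200n^2$ and $0<\epsilon\le(4nN)^{-11}$. Under Assumption 1, the deterministic communication complexity of computing an $\epsilon$-value of (1) is
$$
\Theta\big(Nmn\log(1/\epsilon)\big),
$$
with absolute constants. The same holds for computing an $\epsilon$-solution.

*Proof.* See Appendix B. ∎

**Remark 1.** The lower bound allows any local computation, including exact proximal steps, and any deterministic quantization or compression. It also applies to testing the Slater condition with margin $\epsilon$, as shown in Section IV.

**Remark 2.** The proof of Lemma 1 steers the protocol to an accepting set of inputs and takes an approximate null vector $u$ of one of them. When column $t$ of an input moves by $w$, the residual initially moves by $u_tw$. A determinant potential forces the residual to keep moving by nearly a scalar multiple of $w$ at every stage. That scalar can change very little between stages, yet it is nearly zero at the end. Hence every $u_t$ is small, which is impossible on the simplex.

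The treatment of columns with little remaining freedom adapts the thickness method of Raz and McKenzie [11]; see [12] for its use with equality. Bounding coefficients through a largest minor is the maximal-volume principle [13].

### B. The Effect of Randomization

Suppose now that the agents share random bits. Call a vector *shared* if it is the sum of vectors held by the agents. The next lemma is a simple form of $\ell_1$ sampling [14], using the bit tests of [15].

**Lemma 2.** Let $G=8\lceil\log_2(2m)\rceil$. For a shared $\delta\in\mathbb R^m$, a *probe* consisting of $O(\log(2m))$ network sums returns one index. If $\delta\ne0$, it returns each $l$ with probability at least $|\delta_l|/(G\|\delta\|_1)$.

*Proof.* Choose $j$ uniformly from $[G/8]$ and retain each index independently with probability $2^{-j}$. For each binary digit, sum the retained entries whose index has that digit equal to 0, and separately those where it equals 1. Select the digit with the larger absolute sum. Return the resulting index, or 1 if it is out of range.

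This returns $l$ whenever $l$ is retained and the other retained entries have $\ell_1$ norm less than $|\delta_l|$. For $\delta_l\ne0$, put $z=\max\{|\delta_l|/\|\delta\|_1,1/m\}$ and consider the $j$ with $z/4<2^{-j}\le z/2$. The condition on the other entries then has probability at least $1/2$. This follows from Markov's inequality, applied to their number if $z=1/m$ and to their norm otherwise. ∎

We first treat feasibility. Put $\zeta=\epsilon/(4N)$ and define the shared integer vector $v(y)=\sum_i\lfloor2\cdot\mathbf 1-g_i(y)/\zeta\rfloor$. Then
$$
v_l(y)<0\ \Rightarrow\ g_l(y)>\epsilon/4,\qquad g(y)\le\tfrac\epsilon2\mathbf 1-\zeta v(y), \tag{3}
$$
where $g_l$ denotes the $l$-th component of $g$. Let
$$
s_0=5m\lceil N(2+E/\zeta)\rceil,\qquad c=\lceil3n\ln(8NE/\epsilon)\rceil .
$$
Let $H$ be the least positive integer with $H>c+25m\ln(1+H(H+1)s_0)$, and put $\bar\omega=(H+1)s_0$. Let $\beta$ be the allowed failure probability.

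The algorithm keeps a shared vector $s$ and public weights $\mu_l$. To *refresh* $l$, the agents compute $s_l$, raise it to $s_0$ if it is smaller, and set $\mu_l$ to the power of two with $\frac12<\mu_ls_l\le1$.

**Algorithm 1.** Set $X=X_0$ and $s=s_0\mathbf 1$, and refresh every index. Repeat at most $H$ times:

1. Let $y$ be the centroid of $X$, $v=v(y)$ and $\delta_l=\mu_lv_l$. Make $\lceil20G\ln((m+1)H/\beta)\rceil$ independent probes of $\delta$, and compute $v_l$ for the returned indices.
2. If a returned $l$ has $v_l<0$, compute $\xi$ within $\epsilon/(16E)$ of a subgradient of $g_l$ at $y$. Replace $X$ by $\{x\in X:\langle\xi,x-y\rangle<0\}$. Declare infeasibility if $X$ is empty or this is the $c$-th cut.
3. Otherwise compute $\sigma=\sum_l\delta_l$, and let $\omega$ be the largest integer in $[\bar\omega]$ with $\omega\sigma\le\frac15$. Add $\omega v$ to $s$ and record $y$ with weight $\omega$. If $\omega=\bar\omega$, output the weighted average of the recorded points.
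4. Refresh the returned indices.

Step 3 is well defined because $\mu_l\le1/s_0$ gives $\|\delta\|_1\le\frac15$.

**Theorem 2.** Let Assumption 2 hold, let $\epsilon,\beta\in(0,1)$, and put $\lambda=\log_2(2mnNE/(\epsilon\beta))$. Algorithm 1, combined with bisection on the objective value, finds an $\epsilon$-solution with probability at least $1-\beta$ using $O\big(N(m+n^2)\lambda^{6}\big)$ bits.

*Proof.* See Appendix C. ∎

**Remark 3.** The outer loop is the center-of-gravity method, used for communication bounds in [2], [3]. Reweighting constraints goes back to Clarkson [16], and maintaining slacks lazily through sketches appears in [17]. Theorem 2 shows that no technique which also applies to bounded-error randomized protocols can prove Theorem 1.

## IV. An Example

The hard instances ask for a mixture $u$ of $d$ activities that minimizes the largest imbalance between supply and demand over $p$ resources:
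$$
\min_{(u,r)\in\Delta_d\times[0,1]} r\quad\text{s.t.}\quad \pm\frac1{2Rq}\sum_{j=1}^R(A_j-B_j)u-r\mathbf 1\le0. \tag{4}
$$
Each agent holds the terms containing its own matrix. Agent 1 also holds the objective and the terms $-r\mathbf 1$. Assumption 1 is satisfied with $\check x=(\mathbf 1/d,3/4)$, and
$$
f^*=\nu(V(A,B))/(2Rq).
$$
A zero column gives $f^*=0$, whereas $\nu>\eta$ gives $f^*>24q^{-11}$, since $q\ge48R$.

Now let $\epsilon\le q^{-11}$ and fix $r=2\epsilon$. In the first case some point satisfies all constraints with margin $\epsilon$. In the second, every point violates some constraint by more than $\epsilon$. So Lemma 1 also bounds the cost of testing the Slater condition.

It would not suffice for an adversary to make the columns linearly independent. A matrix whose nonzero rows are $e_1^\top$ and $(e_{t+1}-2e_t)^\top$, $t<d$, has full column rank. Yet taking $u_t$ proportional to $2^t$ gives $\nu\le1/(2^d-1)$, so a protocol may accept it once $d$ exceeds a constant multiple of $\log q$.

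## V. Conclusion

With a common decision variable and many coupled constraints, pooling the data is optimal among deterministic algorithms up to a constant factor. The range $n\ll m\ll n^2$ is not settled here. Using only order $\sqrt m$ coordinates, Theorem 1 gives $\Omega(Nm^{3/2}\log(1/\epsilon))$ in that range, and it remains open whether the full product $Nmn$ is necessary.

## Appendix

### A. Proof of Lemma 1

Set
$$
\Lambda=\eta^{-3/2},\qquad \rho=2d\sqrt\eta,\qquad h=q^{p/2},\qquad \theta=q^{p/40}.
$$
By (2), $q\ge48$ and $\sqrt p\ge10d\ge60$, so $4p\le q^{\sqrt p/20}$. Therefore
$$
(4p)^dq^{2d^2}\le q^{p/200+p/50}=\theta. \tag{5}
$$

For a $p\times d$ matrix $V$, let $\widehat V=\mathrm{col}(V/\eta,I_d)$. Let $\Phi(V)\ge1$ be the largest absolute value of a $d\times d$ minor of $\widehat V$. For tuples $A,B$, let $\mathrm{diff}(A,B)$ be the set of $t$ such that $A_je_t\ne B_je_t$ for some $j$. For $T\subseteq[d]$, define the potential
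$$
\Psi_T(A,B)=\Phi(V(A,B))\,\Lambda^{-|\mathrm{diff}(A,B)\setminus T|}.
$$

Hadamard's inequality gives $\Phi(V(A,B))\le(\sqrt d\,Rq/\eta)^d\le(q^2/\eta)^d$. If $|T|\le d/6$ and $\mathrm{diff}(A,B)=[d]$, then $\Psi_T(A,B)\le(q^2\eta^{1/4})^d<1$. Consequently,
$$
|T|\le d/6\ \text{ and }\ \Psi_T(A,B)\ge1\quad\Longrightarrow\quad V(A,B)\text{ has a zero column}. \tag{6}
$$

A *state* consists of nonempty sets $\mathcal A_j\subseteq[q]^{p\times d}$ and *partner maps* $\pi_j:\mathcal A_j\to[q]^{p\times d}$, for $j\in[R]$. Write $\mathcal B_j=\pi_j(\mathcal A_j)$, $\mathcal A=\prod_j\mathcal A_j$ and $\mathcal B=\prod_j\mathcal B_j$. The *box* of the state is the set of inputs $\mathcal A\times\mathcal B$.

The state is *$T$-admissible* if $\Psi_T(A,\pi(A))\ge1$ for all $A\in\mathcal A$, where $\pi(A)=(\pi_j(A_j))_j$. This property survives shrinking the $\mathcal A_j$ and enlarging $T$.

**Lemma 3.** Every $T$-admissible state can be replaced by a $T$-admissible state with box $\mathcal A'\times\mathcal B'\subseteq\mathcal A\times\mathcal B$ and $|\mathcal A_j'|\ge|\mathcal A_j|/\theta$ for all $j$, having the following property.

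Let $u\in\Delta_d$ satisfy $\|V(A^*,B^*)u\|_\infty\le\eta$ for some $(A^*,B^*)$ in the new box. Let $t\in[d]$ and $A,A'\in\mathcal A'$ satisfy $\mathrm{diff}(A,A')\subseteq T\cup\{t\}$ and $w:=V(A,A')e_t\ne0$. Then there is a real $\kappa$ with
$$
\|V(A,A')u-\kappa w\|_\infty\le\rho. \tag{7}
$$
If $t\in T$, one may take $\kappa=0$.

*Proof. Step 1: construction.* A *pattern* consists of a set $D\subseteq[d]$, a set $L\subseteq[p+d]$ of size $d$, and two arrays in $[q]^{(L\cap[p])\times d}$. A matrix $A_j$ *realizes* the pattern if:

- its rows in $L\cap[p]$ form the first array; and
- some $B_j\in\mathcal B_j$ equals $A_j$ outside the columns $D$ and has the second array as its rows in $L\cap[p]$.

There are at most $2^d(2p)^dq^{2d^2}\le\theta$ patterns, by (5).

Keep $\mathcal B_j$ and the threshold $|\mathcal A_j|/\theta$ fixed. While some pattern has a positive number of remaining realizers below this threshold, delete them. Each pattern is used at most once, so a nonempty set $\mathcal A_j^\circ$ remains. Every pattern realized in $\mathcal A_j^\circ$ has at least $|\mathcal A_j|/\theta$ realizers there.

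Choose $(\tilde A,\tilde B)$ maximizing $\Psi_T$ over $(\prod_j\mathcal A_j^\circ)\times\mathcal B$. The maximum is at least 1 by admissibility. Let $D=\mathrm{diff}(\tilde A,\tilde B)$. Let $L$ index a submatrix $M$ of $\widehat V(\tilde A,\tilde B)$ with $|\det M|=\Phi(V(\tilde A,\tilde B))\ge1$.

For each $j$, consider the pattern given by $D$, $L$ and the corresponding rows of $\tilde A_j,\tilde B_j$. Let $\mathcal A_j'$ be its realizers in $\mathcal A_j^\circ$, and let $\pi_j'$ assign a witnessing $B_j$ to each.

For every $(A,B)$ in the new box, the rows $L$ of $\widehat V(A,B)$ form the same matrix $M$. Since $\mathrm{diff}(A,\pi'(A))\subseteq D$, the new state is $T$-admissible. Maximality gives, throughout the new box,
$$
\Phi(V(A,B))\le|\det M|\,\Lambda^{|\mathrm{diff}(A,B)\setminus(D\cup T)|}. \tag{8}
$$

*Step 2: bounds on minors.* The hypothesis on $u$ implies $\|Mu\|_\infty\le1$. For $(A,B)$ in the new box, write $V(A,B)=\eta ZM$.

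Replacing one or two rows of $M$ by rows of $V(A,B)/\eta$ multiplies its determinant by the corresponding $1\times1$ or $2\times2$ minor of $Z$. The resulting matrix consists of rows of $\widehat V(A,B)$. By (8), all these minors of $Z$ therefore have absolute value at most $\Lambda^{|\mathrm{diff}(A,B)\setminus(D\cup T)|}$. In particular,
$$
\mathrm{diff}(A,B)\subseteq D\cup T\quad\Longrightarrow\quad\|V(A,B)u\|_\infty\le d\eta. \tag{9}
$$

*Step 3: proof of (7).* Put $B'=\pi'(A')$, $W=V(A,B')$ and $W'=V(A',B')$. Then $V(A,A')=W-W'$ and $\mathrm{diff}(A,B')\subseteq D\cup T\cup\{t\}$. By (9), $\|W'u\|_\infty\le d\eta$. If $t\in D\cup T$, then (9) also applies to $W$, and (7) holds with $\kappa=0$.

Otherwise $W'e_t=0$, so $We_t=w$. Because $M$ is an invertible submatrix of $\widehat{W'}$, its column $Me_t$ is a coordinate vector $e_i$. Writing $W=\eta ZM$, we have $w=\eta Ze_i$. The $2\times2$ minors of $Z$ are at most $\Lambda$ in absolute value, so for all rows $l,l'$,
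$$
|(Wu)_{l'}w_l-(Wu)_lw_{l'}|
=\eta^2\Big|\sum_{i'}(Mu)_{i'}\,(Z_{l'i'}Z_{li}-Z_{li'}Z_{l'i})\Big|
\le d\eta^2\Lambda=d\sqrt\eta .
$$
The vector $w$ is integral and nonzero. Choose $l$ with $|w_l|\ge1$ and take $\kappa=(Wu)_l/w_l$. The left side of (7) is then at most $d\sqrt\eta+d\eta\le\rho$. ∎

A *$T$-class* of $\mathcal A_j$ is a maximal subset whose members agree outside the columns in $T$. Call $P_1,\dots,P_R$ *class bounds for $T$* if every $T$-class of $\mathcal A_j$ has at most $P_j$ members and $\prod_jP_j\le q^{3pR|T|/4}$. Class bounds remain valid when the sets shrink. Each $\mathcal A_j$ has at most $q^{p(d-|T|)}$ classes, so class bounds imply
$$
|\mathcal A|\le q^{pR(d-|T|/4)}. \tag{10}
$$

**Lemma 4.** Given class bounds for $T$, one can enlarge $T$, shrink each $\mathcal A_j$ by a factor of at most $\theta$, and obtain class bounds for the new $T$ with the following property. For every $t\notin T$, more than $R/2$ indices $j$ satisfy
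$$
\#\{(T\cup\{t\})\text{-classes of }\mathcal A_j\}\le\frac{2|\mathcal A_j|}{hP_j}. \tag{11}
$$

*Proof.* Call a $(T\cup\{t\})$-class of $\mathcal A_j$ *small* if it has at most $hP_j$ members. Call $t\notin T$ *thin for $j$* if the small classes contain at least a fraction $1/(2d)$ of $\mathcal A_j$.

While some $t$ is thin for at least $R/2$ indices, proceed as follows. For those indices, keep only the small classes and multiply $P_j$ by $h$. For the others, multiply $P_j$ by $q^p$. Then add $t$ to $T$. The product of the $P_j$ grows by at most $q^{3pR/4}$, so they remain class bounds.

When this stops, delete simultaneously, for each $j$, the small classes of every $t\notin T$ that is not thin for $j$. This removes less than half of $\mathcal A_j$. For such $t$, every surviving class had more than $hP_j$ members before the deletion, which proves (11). The total loss is at most $2(2d)^d\le\theta$. ∎

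**The adversary.** Let
$$
K=\lfloor d/6\rfloor\ge d/11,\qquad b=\lceil\tfrac16Rp\log_2q\rceil .
$$
Suppose that a protocol as in Lemma 1 uses at most $Kb$ bits, and pad it to exactly that length. It suffices to derive a contradiction.

Start with $\mathcal A_j=[q]^{p\times d}$, identity partner maps, $T_0=\emptyset$ and $P_{j,0}=1$. This state is $T_0$-admissible and satisfies (11) for all $t$ and $j$. Stage $k=1,\dots,K$ has four steps.

1. *Communicate $b$ bits.* If the next speaker holds $A_j$, split $\mathcal A_j$ according to the bit that it sends. If the speaker holds $B_j$, split $\mathcal A_j$ according to the bit sent on input $\pi_j(A_j)$. Keep the larger part. By induction, all inputs in the box have the same transcript so far.
2. *Apply Lemma 4.* Denote the resulting set and class bounds by $T_k$ and $P_{j,k}$.
3. *Apply Lemma 3 with $T_k$.* Denote the resulting sets by $\mathcal C_{j,k}$, and put $\mathcal C_k=\prod_j\mathcal C_{j,k}$.
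4. *Prune.* Fewer than $R/2$ pairs sent more than $2b/R$ bits in this stage. So for each $t\notin T_{k-1}$ we can choose a pair $j=j_k(t)$ that sent at most $2b/R$ bits and satisfied (11) for $T_{k-1}$ and $t$. Simultaneously for all these $t$, delete the $(T_{k-1}\cup\{t\})$-classes of $\mathcal C_{j,k}$ that have at most $qP_{j,k-1}$ members.

A final stage $K+1$ sets $T_{K+1}=[d]$ and performs only steps 3 and 4. The boxes are nested throughout.

We check by induction that pruning removes at most half of each set. Fix a chosen pair $j$, and let $a$ be the size of its set when (11) was established for $T_{k-1}$. By (11), at most $2dqa/h$ members are pruned.

Since that time, the set has undergone at most three applications of Lemmas 3 and 4 in total, one earlier pruning, and $2b/R$ halvings. As $2^{2b/R}\le4q^{p/3}\le q^{2p/5}$, we have
$$
|\mathcal C_{j,k}|\ge\frac{a}{2\theta^3q^{2p/5}}=\frac{\theta a}{2h}\ge\frac{4dqa}{h},
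$$
where we used $\theta\ge q^2\ge8dq$. This proves the claim.

**The protocol accepts.** Each of the first $K$ stages shrinks $|\mathcal A|$ by a factor of at most $2^b(2\theta^2)^R\le q^{pR/4}$. Comparison with (10) gives $|T_K|\le K\le d/6$. By admissibility and (6), the box after stage $K$ contains an input whose matrix $V$ has a zero column. The transcript is complete, so the protocol accepts the whole box.

Choose $(A^*,B^*)$ in the box after stage $K+1$. It is accepted, so some $u\in\Delta_d$ satisfies $\|V(A^*,B^*)u\|_\infty\le\eta$. Because the boxes are nested, Lemma 3 applies with this same $u$ to every $\mathcal C_k$.

**The contradiction.** Choose $t$ with $u_t\ge1/d$, and let $J\le K+1$ be the first index with $t\in T_J$.

Fix $1\le k\le J$ and let $j=j_k(t)$. Since $A_j^*$ survived pruning, its $(T_{k-1}\cup\{t\})$-class in $\mathcal C_{j,k}$ has more than $qP_{j,k-1}$ members. Their $t$-th columns therefore take more than $q$ values, whereas a line contains at most $q$ points of $[q]^p$.

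By changing only component $j_k(t)$ of $A^*$, we can thus choose $A^k\in\mathcal C_k$ successively for $k=1,\dots,J$ so that:

- $\mathrm{diff}(A^*,A^k)\subseteq T_{k-1}\cup\{t\}$;
- $w_k:=V(A^*,A^k)e_t$ is a nonzero integer vector with $\|w_k\|_\infty\le q$;
- $w_k$ and $w_{k-1}$ are linearly independent when $k\ge2$.

Lemma 3 gives numbers $\kappa_k$ with
$$
\|V(A^*,A^k)u-\kappa_kw_k\|_\infty\le\rho,\qquad \kappa_J=0.
$$
Since $T_0=\emptyset$, we have $V(A^*,A^1)u=u_tw_1$, and so $|\kappa_1-u_t|\le\rho$.

For $k<J$, both $A^k$ and $A^{k+1}$ belong to $\mathcal C_k$, and they differ only in the columns $T_k\cup\{t\}$. Moreover,
$$
V(A^k,A^{k+1})=V(A^*,A^{k+1})-V(A^*,A^k),
$$
whose $t$-th column is $w_{k+1}-w_k\ne0$. Lemma 3 gives a scalar $\kappa'$ for this pair. Combining the three estimates,
$$
\|(\kappa_{k+1}-\kappa')w_{k+1}-(\kappa_k-\kappa')w_k\|_\infty\le3\rho .
$$
The matrix $[\,w_k\ \ w_{k+1}]$ has a nonsingular $2\times2$ integer submatrix. By Cramer's rule, both coefficients have absolute value at most $6q\rho$. Hence $|\kappa_{k+1}-\kappa_k|\le12q\rho$.

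Summing over $k<J$ gives
$$
\frac1d\le u_t\le(1+12Kq)\rho\le6d^2q^{-7/2}<\frac1d ,
$$
a contradiction. The cost therefore exceeds $Kb\ge\frac1{66}Rpd\log_2q$. ∎

### B. Proof of Theorem 1

*Lower bound.* Take $R=\lfloor N/2\rfloor$, $d=n-1$, $p=\lfloor m/2\rfloor$ and $q=\lfloor\epsilon^{-1/11}\rfloor\ge4nN$. These satisfy (2). Use instance (4), repeating one constraint if $m$ is odd and giving the last agent zero functions if $N$ is odd.

By Section IV, the two cases of Lemma 1 have $f^*=0$ and $f^*>24\epsilon$. An agent holding an $\epsilon$-value can announce the correct answer with one more bit. The cost is therefore at least $\frac1{66}Rpd\log_2q-1=\Omega(Nmn\log(1/\epsilon))$.

If $(u,r)$ is an $\epsilon$-solution of (4), then $r\le f^*+\epsilon$ and $f^*\le\|Vu\|_\infty/(2Rq)\le r+\epsilon$. Thus $r$ is an $\epsilon$-value, and the same bound applies.

*Upper bound.* Let $\gamma=\epsilon/(20Nn)$. Round every local coefficient to a multiple of $\gamma/(N(n+1))$, and sum the coefficients along an in-tree rooted at the designated agent. This costs $O(Nmn\log(1/\epsilon))$ bits and yields $\tilde f,\tilde g$ within $\gamma$ of $f,g$ on $X_0$.

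Let $\tilde x$ minimize $\tilde f$ over $X_0$ subject to $\tilde g\le\gamma\mathbf 1$. Then $f(\tilde x)\le f^*+2\gamma$ and $g(\tilde x)\le2\gamma\mathbf 1$, so $\tilde x$ is an $\epsilon$-solution. The point $(1-8\gamma)\tilde x+8\gamma\check x$ is feasible, which gives $f^*\le f(\tilde x)+16Nn\gamma$. Hence $\tilde f(\tilde x)$ is an $\epsilon$-value. ∎

### C. Proof of Theorem 2

*Declarations of infeasibility are correct.* If $x^*$ is feasible, then $g\le\frac\epsilon8\mathbf 1$ on $x^*+\frac{\epsilon}{8NE}(X_0-x^*)$. By (3) and the accuracy of $\xi$, no cut removes a point of this set.

Grünbaum's theorem [18] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Measuring volume in the affine hull of $X_0$, we see that $c$ cuts would leave too little volume to contain the set above.

*Two unlikely events.* Let $F$ be the number of probes per iteration, and read $|\delta_l|/\|\delta\|_1$ as 0 when $\delta=0$. Consider these events:

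- (a) In some iteration, the negative entries carry more than $1/20$ of $\|\delta\|_1$, but none is returned.
- (b) For some $l$, the ratios $|\delta_l|/\|\delta\|_1$ sum to more than 1 over consecutive iterations in which $l$ is never returned.

By Lemma 2, (a) has probability at most $He^{-F/(20G)}$. For a fixed $l$ and starting iteration, the running product of
$$
\mathbb 1\{l\text{ is not returned}\}\exp\big(F|\delta_l|/(G\|\delta\|_1)\big)
$$
is a nonnegative supermartingale starting at 1. The maximal inequality and a union bound show that (b) has probability at most $mHe^{-F/G}$. The total is at most $\beta$. Assume from now on that neither event occurs.

*The output is nearly feasible.* In step 3 we have $\sigma\ge0.9\|\delta\|_1$, so $\omega\|\delta\|_1\le\frac14$. While $l$ is not returned, $\mu_ls_l$ therefore moves by at most $\frac14$ from its refreshed value. In an update where $l$ is returned, it increases by an amount in $[0,\frac14]$. Thus, before and after every update,
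$$
\tfrac14<\mu_ls_l\le\tfrac32. \tag{12}
$$
In particular $s>0$, and each refresh adds at most $s_0$ to $s_l$. At output, $\sum\omega v\ge-\bar\omega\mathbf 1$ and $\sum\omega\ge\bar\omega$, where the sums run over recorded points. Convexity and (3) give $g\le(\epsilon/2+\zeta)\mathbf 1\le\epsilon\mathbf 1$ at their weighted average.

*Termination.* An update with $\omega<\bar\omega$ has $\omega\sigma>\frac1{10}$. By (12), it increases $\sum_l\ln s_l$ by at least
$$
\omega\|\delta\|_1\Big(\frac23\cdot\frac{19}{20}-\frac4{20}\Big)>\frac1{25}.
$$
Refreshing does not decrease this sum, and $s_l\le s_0(1+H\bar\omega)$ throughout. There are therefore at most $25m\ln(1+H\bar\omega)$ such updates. By the choice of $H$, the algorithm stops with an answer.

*Cost.* We have $H=O((m+n)\lambda)$ and $F=O(\lambda^2)$. Each probe takes $O(\lambda)$ network sums, and each cut takes $n$. One run thus uses $O((m+n^2)\lambda^4)$ network sums of $O(\lambda)$-bit numbers.

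Finally, append the constraint $f-\tau\le0$, replace $E$ by $2E$, and bisect $\tau\in[-NE,NE]$ to width $\epsilon/2$. Run Algorithm 1 with accuracy $\epsilon/2$, dividing $\beta$ among the $O(\lambda)$ runs. The point found for the final upper endpoint is an $\epsilon$-solution, and the total cost is as stated. ∎
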